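\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZM}{\mathbb{Z}_M}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title[Polarizing arbitrary full spark masks]{The number of power spectra needed to polarize arbitrary full spark masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bandeira, Chen and Mixon recover every signal in $\mathbb{C}^M$, up to a global phase, from $\mathcal{O}(\log M)$ masked power spectra.
They start from a full spark family of masks, whose choice is otherwise irrelevant, and they polarize it by interfering modulated pairs of its members.
In this paper, we determine how many spectra such a scheme needs if it is to work for every full spark family.
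With two interference masks per pair, the answer is
\[
\frac{2\log M}{\log\log M-2\log\log\log M+\mathcal{O}(1)}.
\]
The upper bound is a deterministic construction that keeps the original reconstruction algorithm.
The lower bound holds for every algorithm: given any smaller scheme, we prove that there are full spark masks for which two inequivalent signals have identical spectra.
Our results concern noiseless data and large $M$, and they do not constrain schemes tailored to special masks.
\end{abstract}

\maketitle

\section{Introduction}

A diffraction experiment records the power spectrum of a signal $x\in\mathbb{C}^M$, and this is not enough to identify $x$.
Cand\`{e}s, Eldar, Strohmer and Voroninski~\cite{CESV} proposed to repeat the experiment with several \emph{masks}, that is, diagonal matrices applied before the Fourier transform.
Every mask costs an exposure, so one would like to use few of them.

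Bandeira, Chen and Mixon~\cite{BCM} obtained efficient recovery of all signals from $\mathcal{O}(\log M)$ masks by adapting the polarization method of~\cite{ABFM}.
Their design has two independent parts.
The first is a family of \emph{vertex masks}, of which the proof only requires that the measurement vectors be \emph{full spark}: any $M$ of them are linearly independent.
The second is a pattern of interferences between modulated vertex masks, which reveals relative phases along the edges of a graph.
The logarithm comes from the second part.
Theorem~11 of~\cite{BCM} shows that the graphs used there need logarithmic degree to have a constant spectral gap, and this is offered as the reason that polarization cannot avoid the logarithm.
Agarwal, Chandrasekaran, Kolla and Madan~\cite{ACKM} later proved a similar obstruction to spectral expansion for general abelian lifts.

Subsequent work has mostly concerned particular masks.
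For PhaseLift with random masks, the sufficient number was brought from $\mathcal{O}(\log^4M)$ in~\cite{CLS} to $\mathcal{O}(\log^2M)$ in~\cite{GKK}, and recently to the optimal order in~\cite{HL}.
The logarithmic lower bound in~\cite{GKK} is specific to a distribution of masks.
Indeed, Bodmann and Hammen~\cite{BH} recover every signal from $6M-3$ intensities by trigonometric interpolation, and their data can be computed from six specially chosen masks.
These results leave open the cost of the guarantee in~\cite{BCM}, which holds no matter which full spark masks are used.

In this paper, we determine that cost.
If each interference is measured with $q\in\{2,3\}$ masks (in~\cite{BCM}, $q=3$), then the least total number of masks in a pattern that works for all full spark vertex masks is
\begin{equation}
\label{eq.main}
\frac{q\log M}{\log\log M-2\log\log\log M+\mathcal{O}(1)}
\qquad(M\rightarrow\infty).
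\end{equation}
Thus the count in~\cite{BCM} can be improved by a factor of order $\log\log M$, and no further.
Most of the work goes into the lower bound.
Cutting the graph shows that one algorithm fails, but we must show that the data themselves are ambiguous, for masks that are nevertheless full spark.

The next section sets up the problem and recalls the reconstruction algorithm.
In Section~3, we construct patterns of size~\eqref{eq.main}, using edge expansion in place of a spectral gap.
In Section~4, we produce ambiguous full spark masks for every smaller pattern, and we deduce~\eqref{eq.main} as Theorem~\ref{thm.main}.
Section~5 discusses the scope of the result.

\section{How to count polarized masks}

Logarithms are natural, $[K]:=\{0,\ldots,K-1\}$, and $e_M(y):=e^{2\pi iy/M}$.
For $m\in\ZM$, let $f_m$ be the vector $\{e_M(mt)\}_{t\in\ZM}$, and write
\[
\hat{x}(m):=\langle x,f_m\rangle=\sum_{t\in\ZM}x(t)e_M(-mt).
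\]
The power spectrum of $x$ under a mask $D$ is $\{|\langle x,Df_m\rangle|^2\}_{m\in\ZM}$.
The modulation $E:=\operatorname{diag}\{e_M(t)\}_{t\in\ZM}$ satisfies $E^af_m=f_{m+a}$, and so for masks $D$ and $D'$,
\begin{equation}
\label{eq.interference}
\langle x,(D+\omega E^aD')f_m\rangle=\langle x,Df_m\rangle+\overline{\omega}\langle x,D'f_{m+a}\rangle.
\end{equation}
This is Lemma~3 of~\cite{BCM}.
We allow it to be used in any arrangement:

\begin{definition}
\label{def.pattern}
A \emph{pattern} consists of an integer $K\geq1$ and a list of $R$ \emph{links} $(k,k',a)\in[K]\times[K]\times\ZM$.
We call $a$ the \emph{shift} of the link.
The \emph{graph} of the pattern has vertex set $[K]\times\ZM$, and each link joins $(k,m)$ to $(k',m+a)$ for all $m$.

Let $\Omega_2=\{1,i\}$, let $\Omega_3$ be the cube roots of unity, and fix $q\in\{2,3\}$.
Given vertex masks $\{D_k\}_{k\in[K]}$, the pattern prescribes $K+qR$ masks: the vertex masks, and $\{D_k+\omega E^aD_{k'}\}_{\omega\in\Omega_q}$ for each link.
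The vertex masks are \emph{full spark} if any $M$ of the $KM$ vectors $D_kf_m$ are linearly independent.
The pattern is \emph{universal} if, for every full spark choice of vertex masks, the $K+qR$ power spectra determine every $x\in\mathbb{C}^M$ up to a global phase factor.
Let $N_q(M)$ be the least value of $K+qR$ over universal patterns.
\end{definition}

Full spark vertex masks exist for all $K$ and $M$ by Lemma~2 of~\cite{BCM}.
The polarization method gives the following sufficient condition for universality.

\begin{lemma}[\cite{ABFM,BCM}]
\label{lem.robust}
Suppose that deleting any set of fewer than $M$ vertices from the graph of a pattern leaves a component with at least $M$ vertices.
Then the pattern is universal, and reconstruction takes polynomially many arithmetic operations.
\end{lemma}

\begin{proof}
Assign the coefficient $\langle x,D_kf_m\rangle$ to the vertex $(k,m)$.
If $x\neq0$, then fewer than $M$ coefficients vanish, and we delete those vertices.
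The numbers $|\alpha|^2$, $|\beta|^2$ and $\{|\alpha+\overline\omega\beta|^2\}_{\omega\in\Omega_q}$ determine $\overline\alpha\beta$, so by~\eqref{eq.interference} we know the relative phase along every remaining edge.
This gives the coefficients on the large component up to a common phase, and any $M$ of them determine $x$.
\end{proof}

The proof of Theorem~10 in~\cite{BCM} verifies this condition, and so it gives $N_3(M)\leq2\cdot10^5\log M$ for large $M$.
That construction keeps $K$ fixed and uses every shift with every pair of vertex masks.
However, Lemma~\ref{lem.robust} only deletes a $1/K$ fraction of the vertices, and so expansion of order $1/K$ ought to suffice.
We will let $K$ grow and use each shift only once.

\section{Few shifts with large boundaries}

Alon and Roichman~\cite{AR} showed that $\mathcal{O}(\log M)$ random shifts make $\ZM$ an expander.
For a smaller number $r$ of random shifts, Hermon and Olesker-Taylor~\cite{HO} proved that the spectral gap has order $M^{-2/r}$, and they conjectured that the edge expansion has order $M^{-1/r}$.
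Passing through the spectral gap would double our number of masks.
We therefore construct shifts with the larger edge expansion directly.

\begin{lemma}
\label{lem.shifts}
For every $M\geq2$ and $r\geq50$, there exist $a_1,\ldots,a_r\in\ZM$ such that
\[
\frac1r\sum_{i=1}^r|S\sd(S+a_i)|\geq\frac{M^{-1/r}}{16}\cdot\frac{|S|(M-|S|)}{M}
\qquad\forall S\subseteq\ZM.
\]
They can be found deterministically with a number of operations polynomial in $M$ and $r$.
\end{lemma}

\begin{proof}
Put $\beta:=M^{-1/r}/4$ and $\rho:=e^{-\beta}$.
For $|z|=1$, consider the rescaled Poisson kernel
\[
p(z):=\frac{(1-\rho)^2}{|1-\rho z|^2}=\tanh(\beta/2)\sum_{j\in\mathbb{Z}}\rho^{|j|}z^j.
\]
Its average over the $n$th roots of unity is $\tanh(\beta/2)\coth(n\beta/2)\leq1/n+\beta/2$, where we used $\tanh y\leq y$ and $\coth y\leq1+1/y$.
This average is at most $3/(2n)$ if $n\leq1/\beta$, and at most $3\beta/2$ otherwise.

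Draw the $a_i$ independently and uniformly.
If $t\in\ZM$ has order $n$, then $e_M(ta_i)$ is a uniform $n$th root of unity, and there are at most $n$ such $t$.
Hence
\[
\mathbb{E}\bigg[\sum_{t\neq0}\prod_{i=1}^rp\big(e_M(ta_i)\big)\bigg]
\leq\sum_{n\geq2}n\Big(\frac{3}{2n}\Big)^r+M\Big(\frac{3\beta}{2}\Big)^r
\leq4\Big(\frac34\Big)^r+\Big(\frac38\Big)^r
<e^{-r/4}.
\]
Now fix the $a_i$ one at a time so as to minimize the conditional expectation, which is an explicit sum of $M-1$ products.
For the resulting shifts, every product is at most $e^{-r/4}$.
Since $-\log p(z)=\sum_{j\geq1}\frac{\rho^j}{j}|1-z^j|^2$, this means
\[
\sum_{i=1}^r\sum_{j\geq1}\frac{\rho^j}{j}\big|1-e_M(tja_i)\big|^2\geq\frac r4
\qquad\forall t\neq0.
\]
Multiply by $|\hat{\mathbf{1}}_S(t)|^2/M$ and sum over $t\neq0$.
Parseval's identity gives
\[
\sum_{i=1}^r\sum_{j\geq1}\frac{\rho^j}{j}|S\sd(S+ja_i)|\geq\frac r4\cdot\frac{|S|(M-|S|)}{M}.
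\]
The lemma follows, because $|S\sd(S+ja_i)|\leq j|S\sd(S+a_i)|$ and $\sum_{j\geq1}\rho^j\leq1/\beta$.
\end{proof}

We distribute these shifts among the $K$ layers $\{k\}\times\ZM$, and we tie the layers together with a small expander.

\begin{theorem}
\label{thm.upper}
There is an absolute constant $K_0\geq8000$ such that for all $M\geq2$ and $K\geq K_0$, one can deterministically construct, with a number of operations polynomial in $M$ and $K$, a pattern with $K$ vertex masks and
\[
R\leq\frac{\log M}{\log(K/4000)}+5K
\]
links that satisfies the hypothesis of Lemma~\ref{lem.robust}.
\end{theorem}

\begin{proof}
By Alon~\cite{Alon}, for fixed $d\geq3$ and $\varepsilon>0$ and all sufficiently large $K$ with $dK$ even, one can construct in polynomial time a $d$-regular graph on $K$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+\varepsilon$ in absolute value.
Let $H$ be such a graph on $[K]$ with $d=8$ and eigenvalue bound $6$.
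Then at least $2|I|(K-|I|)/K\geq\min\{|I|,K-|I|\}$ edges of $H$ leave any set $I\subseteq[K]$.

Take $r:=\max\{K,\lceil\log M/\log(K/4000)\rceil\}$, so that $M^{-1/r}\geq4000/K$, and take $a_1,\ldots,a_r$ from Lemma~\ref{lem.shifts}.
Assign each $i$ to a layer $k(i)$, with at most $2r/K$ indices per layer.
Our links are $(k(i),k(i),a_i)$ for each $i$, and $(k,k',0)$ for each edge $kk'$ of $H$.
There are $r+4K$ of them, which is within the stated bound.

Suppose that deleting a set $Z$ of fewer than $M$ vertices leaves only components with fewer than $M$ vertices.
Then some union $U$ of these components has $KM/3\leq|U|\leq2KM/3$, and every edge leaving $U$ ends in $Z$.
Let $U_k,Z_k\subseteq\ZM$ denote the parts of $U$ and $Z$ in layer $k$, and let $S$ be the set of $m$ that belong to $U_k$ for more than $K/2$ values of $k$.
At most $8|Z|$ edges arising from $H$ leave $U$.
Applying the expansion of $H$ to $\{k:m\in U_k\}$ for each $m$ therefore gives
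\begin{equation}
\label{eq.majority}
\sum_{k\in[K]}|U_k\sd S|\leq8|Z|<8M.
\end{equation}
In particular, $|S|$ is within $8M/K$ of $|U|/K$, and so $M/4\leq|S|\leq3M/4$.

Next, if exactly one of $m$ and $m-a_i$ lies in $U_{k(i)}$, then the other lies in $Z_{k(i)}$.
Thus $|U_{k(i)}\sd(U_{k(i)}+a_i)|\leq2|Z_{k(i)}|$, and by~\eqref{eq.majority},
\[
\frac1r\sum_{i=1}^r|S\sd(S+a_i)|
\leq\frac1r\sum_{i=1}^r\Big(2|Z_{k(i)}|+2|U_{k(i)}\sd S|\Big)
<\frac2K(2M+16M)=\frac{36M}{K}.
\]
By Lemma~\ref{lem.shifts}, the left-hand side is at least $\frac{4000}{16K}\cdot\frac{3M}{16}>\frac{46M}{K}$, a contradiction.
\end{proof}

\section{Full spark masks with ambiguous spectra}

We now show that a pattern with few shifts is not universal.
We begin by cutting its graph.
The next lemma combines two known ideas: lexicographically least representations, as in~\cite{NR}, and clustering by a random order, as in~\cite{CKR}.

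\begin{lemma}
\label{lem.cut}
Let $a_1,\ldots,a_R\in\ZM$ and $0<\sigma\leq1$, and consider the graph on $\ZM$ that joins each $m$ to each $m\pm a_i$.
There is a set $Z_0$ of at most $\sigma M$ vertices whose deletion leaves components with at most $(11/\sigma)^R$ vertices each.
\end{lemma}

\begin{proof}
Assume $R\geq1$, and list $0,\pm a_1,\ldots,\pm a_R$ as $g_0,\ldots,g_{2R}$.
The ball $B(t)$ of radius $t$ about $0$ consists of the sums $\sum_in_ig_i$ with nonnegative integers $n_i$ adding up to $t$.
For each member of $B(t)$ choose the lexicographically least such vector $n$, and call the set of chosen vectors $\mathcal{N}_t$.
Decreasing a positive entry of a vector in $\mathcal{N}_{t+1}$ by one gives a vector in $\mathcal{N}_t$, since the lexicographic order is invariant under translation.
Therefore
\[
(t+1)|B(t+1)|=\sum_{n\in\mathcal{N}_{t+1}}\sum_in_i\leq\sum_{n\in\mathcal{N}_t}\sum_i(n_i+1)=(t+2R+1)|B(t)|.
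\]

Take $t:=\lfloor2R/\sigma\rfloor-2R$ and order $\ZM$ uniformly at random.
Let $\pi(m)$ be the first element of $m+B(t+1)$, and put $m$ in $Z_0$ if $\pi(m)\notin m+B(t)$.
This happens with probability $1-|B(t)|/|B(t+1)|\leq2R/(t+2R+1)\leq\sigma$, so some order gives $|Z_0|\leq\sigma M$.
If $m,m'\notin Z_0$ are adjacent, then $\pi(m')\in m+B(t+1)$ and $\pi(m)\in m'+B(t+1)$, which forces $\pi(m)=\pi(m')$.
Each component thus lies in a translate of $B(t)$, and
\[
|B(t)|\leq2^R\binom{t+R}{R}\leq\Big(\frac{2e(t+R)}{R}\Big)^R\leq\Big(\frac{4e}{\sigma}\Big)^R.\qedhere
\]
\end{proof}

Taking $\sigma=1/(2K)$ already defeats the algorithm of Lemma~\ref{lem.robust} for all vertex masks when $K(22K)^R<M$, because some nonzero signal has vanishing coefficients on $[K]\times Z_0$.
To defeat every algorithm, we want two signals whose coefficients vanish on the cut and differ by a phase factor on each remaining piece.
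This imposes many equations on the masks, and we must solve them without making any $M$ measurement vectors dependent.

It is convenient to describe masks by their Fourier coefficients.
For a function $u=(u_k)_{k\in[K]}\colon\ZM\rightarrow\mathbb{C}^K$, define the $KM\times M$ matrix
\[
\Phi(u)_{(k,m),b}:=u_k(m-b),
\]
and let $\Phi_T(u)$ be the submatrix with rows $T\subseteq[K]\times\ZM$.
Note that $\Phi(u)g$ is the convolution $g*u$.
When $u$ is real, we associate to it the masks $D_k:=\sum_su_k(s)E^{-s}$.
These satisfy
\begin{equation}
\label{eq.convolution}
\langle x,D_kf_m\rangle=(\hat{x}*u_k)(m),
\end{equation}
so they are full spark precisely when $\det\Phi_T(u)\neq0$ for all $T$ of size $M$.

We use two tools to bound the rank of $\Phi_T(u)$ from below.
The first matches the rows in $T$ to columns greedily.
Starting from the empty matching, to \emph{play} $(k,s)\in[K]\times\ZM$ is to match every unmatched row $(k,m)\in T$ to the column $m-s$, provided that column is unmatched.
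The following is a leading-monomial argument of the kind used for Gabor frames in~\cite{LPW}.

\begin{lemma}
\label{lem.greedy}
If a sequence of plays $(k,s)$ with $s\in Y$ matches $n$ rows of $T$, then $\Phi_T(u)$ has rank at least $n$ for some $u$ supported on $Y$.
\end{lemma}

\begin{proof}
A repeated play does nothing, so assume the plays are distinct.
If the $i$th play is $(k,s)$, let $u_k(s)$ be an indeterminate $\xi_i$, and set all other values of $u$ to zero.
Let $\Phi_i$ be the square submatrix on the rows and columns matched by the $i$th play or later.
In $\Phi_i$, the variable $\xi_i$ occurs exactly at the $n_i$ positions matched by the $i$th play, and these lie in distinct rows and columns.
The coefficient of $\xi_i^{n_i}$ in $\det\Phi_i$ is therefore $\pm\det\Phi_{i+1}$.
By backward induction from the empty matrix, $\det\Phi_1$ is a nonzero polynomial.
\end{proof}

The greedy matching can get stuck, since $u$ will have to vanish on the cut.
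Our second tool shows that the rank can still be raised using points off the cut.

\begin{lemma}
\label{lem.increment}
Fix $T$ with $|T|=M$, and let $\rho(Q)$ denote the largest rank of $\Phi_T(u)$ over complex $u$ supported on $Q$.
Let $Q,Z\subseteq\ZM$ be such that $\Phi_{[K]\times Z}(u)$ has independent rows for some $u$ supported on $Q$.
If $\rho(Q)<M$, then $\rho(Q\cup\{s\})>\rho(Q)$ for some $s\notin Z$.
\end{lemma}

\begin{proof}
For $t\in\ZM$, let $O_t$ be the set of $u$ supported on $Q$ such that $\Phi_T(u)$ has rank $\rho(Q)$ and has a kernel vector $z$ with $\hat{z}(t)\neq0$.
Equivalently, appending the row $\{e_M(-bt)\}_{b\in\ZM}$ to $\Phi_T(u)$ gives rank greater than $\rho(Q)$, and so $O_t$ is Zariski open.
Since $\rho(Q)<M$, some $O_t$ is nonempty.
Multiplying each $u(s)$ by $e_M(s)$ preserves the support and the rank, and it multiplies the entries $z(b)$ of kernel vectors by $e_M(b)$.
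This maps $O_t$ into $O_{t+1}$, so every $O_t$ is nonempty.
We may therefore fix $u\in\bigcap_tO_t$ for which $\Phi_{[K]\times Z}(u)$ has independent rows.

Pick $w\neq0$ with $w^\top\Phi_T(u)=0$, and extend it by zero to $[K]\times\ZM$.
Choose $k_0$ and $t$ with $\hat{w}_{k_0}(-t)\neq0$, and then a kernel vector $z$ with $\hat{z}(t)\neq0$.
Define
\[
\lambda_k(s):=\sum_{m\in\ZM}w_k(m)z(m-s).
\]
Then $\lambda\neq0$, because $\hat\lambda_{k_0}(-t)=\hat{w}_{k_0}(-t)\hat{z}(t)$.
Also, $\lambda$ is a dependence among the rows of $\Phi(u)$, since for every column $b$,
\[
\sum_{k,s}\lambda_k(s)u_k(s-b)=\sum_jz(j)\sum_{k,m}w_k(m)u_k\big(m-(j+b)\big)=0.
\]
The rows in $[K]\times Z$ are independent, so $\lambda_k(s)\neq0$ for some $k$ and some $s\notin Z$.

Let $v$ be the indicator of $(k,s)$, so that $w^\top\Phi_T(v)z=\lambda_k(s)$.
Choose row and column bases in which $\Phi_T(u)$ is an identity matrix of size $\rho(Q)$ padded by zeros, with $w$ and $z$ as the next basis vectors.
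The leading minor of size $\rho(Q)+1$ of $\Phi_T(u+\varepsilon v)$ is then $\varepsilon\lambda_k(s)+\mathcal{O}(\varepsilon^2)$, which is nonzero for small $\varepsilon\neq0$.
\end{proof}

We will only be able to apply Lemma~\ref{lem.increment} a polylogarithmic number of times.
The rest of the rank must come from a sparse random set $Y$, which we isolate by adding its neighbors to the cut.
For the remainder of this section, $L:=\log M$, and $M$ is larger than an absolute constant.

\begin{lemma}
\label{lem.random}
Let $Z_0,B\subseteq\ZM$ satisfy $|Z_0|\leq M/40$ and $|B|\leq L$.
Then there is a set $Y\subseteq\ZM$ with $M/(2L^3)\leq|Y|\leq2M/L^3$ such that the following hold, where $W:=Z_0\cup(Y+B)$:
\begin{itemize}
\item[(i)] $|W\cap(y-Y)|\leq|Y|/20$ for every $y\in\ZM$.
\item[(ii)] For every $X\subseteq\ZM$, we have $|X\cap(y-Y)|\leq(|X|/M+L^{-3})|Y|$ for all but at most $L^{14}$ values of $y$.
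\item[(iii)] $X-X'$ meets $Y$ whenever $X,X'\subseteq\ZM$ each have at least $L^{13}$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Include each element in $Y$ independently with probability $\tau:=L^{-3}$.
Consider the random variables
\[
|Y|,\qquad|Z_0\cap(y-Y)|,\qquad|Y\cap(y-Y)|,\qquad\operatorname{Re}\hat{\mathbf{1}}_Y(t),\qquad\operatorname{Im}\hat{\mathbf{1}}_Y(t)
\]
for $y\in\ZM$ and $t\neq0$.
Their means are $\tau M$, at most $\tau M/40$, at most $\tau^2M+2$, zero and zero, respectively.
Each changes by at most $2$ when one element is added to or removed from $Y$.
By the bounded differences inequality~\cite{McD}, each deviates from its mean by $d$ or more with probability at most $2e^{-d^2/(2M)}$.
So with probability at least $1-8/M$, all are within $2\sqrt{ML}$ of their means.

In that event $|Y|=(1+o(1))\tau M$, and (i) follows from
\[
|W\cap(y-Y)|\leq\frac{\tau M}{40}+L\tau^2M+\mathcal{O}(L\sqrt{ML})=\Big(\frac1{40}+o(1)\Big)\tau M.
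\]
Moreover $|\hat{\mathbf{1}}_Y(t)|^2\leq8ML$ for $t\neq0$, so Parseval's identity gives
\[
\sum_{y\in\ZM}\Big(|X\cap(y-Y)|-\frac{|X||Y|}{M}\Big)^2\leq8ML|X|\leq8M^2L.
\]
Each exception to (ii) contributes at least $M^2/(4L^{12})$ to this sum, so there are at most $32L^{13}\leq L^{14}$ exceptions.

For (iii), put $h:=\lceil3L^4\rceil$.
If $X_0$ and $X_0'$ have $h$ elements each and $|X_0-X_0'|=h^2$, then $Y$ misses $X_0-X_0'$ with probability at most $e^{-\tau h^2}\leq M^{-3h}$.
There are at most $M^{2h}$ such pairs, so with probability $1-o(1)$, the set $Y$ meets all of these difference sets.
Finally, any $X$ and $X'$ with at least $L^{13}\geq h^3$ elements contain such a pair.
Indeed, choose $X_0'$ arbitrarily, and add elements to $X_0$ one at a time, avoiding the fewer than $h^3$ members of the current set $X_0+X_0'-X_0'$.
\end{proof}

\begin{lemma}
\label{lem.independent}
In the setting of Lemma~\ref{lem.random}, suppose that $K\leq L$ and $|Z_0|\leq M/(40K)$.
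Then there is a real $u^0$ supported on $Y$ such that $\Phi_{[K]\times(W\cup P)}(u^0)$ has independent rows for every $P\subseteq\ZM$ with $|P|\leq M/L^4$.
\end{lemma}

\begin{proof}
Finitely many nonzero polynomials have a common real point where none vanishes, so it suffices to treat one $P$ at a time.
Put $V:=W\cup P$.
For large $M$,
\begin{equation}
\label{eq.V}
K|V|\leq\frac{M}{40}+\frac{2M}{L}+\frac{M}{L^3}\leq\frac{M}{20},
\qquad
|V\cap(y-Y)|\leq\frac{|Y|}{10}\quad\forall y\in\ZM.
\end{equation}
By Lemma~\ref{lem.greedy}, it is enough to match all rows of $[K]\times V$ using plays $(k,s)$ with $s\in Y$.

Define the \emph{load} of $m\in\ZM$ to be the fraction of the columns in $m-Y$ that are matched.
We treat the layers in turn.
Every play will match at least half of the unmatched rows in the current layer, so there will be at most $2L$ plays per layer and $2L^2$ in total.
We will also keep all loads at most $1/4$.

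Suppose this has been done so far, and let $\{k\}\times X$ be the nonempty set of unmatched rows in the current layer.
Playing $(k,s)$ increases the load of $m$ by at most $|X\cap(m+s-Y)|/|Y|$.
Let $F$ be the set of exceptions for $X$ in Lemma~\ref{lem.random}(ii), and say that the play \emph{marks} the points of $F-s$.
The increase is at most $|X|/M+L^{-3}$ at points it does not mark, and at most $1/10$ at points it marks, by~\eqref{eq.V}.

For uniformly random $s\in Y$, a row $(k,m)$ with $m\in X$ stays unmatched with probability equal to the load of $m$.
By Markov's inequality, at least $|Y|/2$ choices of $s$ match at least half of these rows.
Earlier plays have marked at most $2L^{16}$ points, so at most $2L^{30}<|Y|/2$ choices of $s$ would mark one of them again.
We choose an $s$ that matches at least half of the rows and marks no point a second time.

The sizes $|X|$ add up to at most $2|V|$ in each layer.
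After this play, every load is therefore at most
\[
\frac{2K|V|}{M}+2L^2\cdot L^{-3}+\frac1{10}\leq\frac15+\frac2L\leq\frac14.
\]
The process thus continues until all rows are matched.
\end{proof}

We can now produce the ambiguous masks.
We show that the ambiguous configurations near $u^0$ form a manifold, and that no minor vanishes identically on it.

\begin{theorem}
\label{thm.lower}
Let $M$ be sufficiently large, and consider a pattern with $K\leq\log M$ whose links use at most
\[
\frac{\log M-18\log\log M}{\log(440K)}
\]
distinct shifts.
Then there are full spark vertex masks and linearly independent signals $x_+,x_-\in\mathbb{C}^M$ that have the same power spectrum under every mask the pattern prescribes.
In particular, the pattern is not universal.
\end{theorem}

\begin{proof}
\emph{The cut.}
Apply Lemma~\ref{lem.cut} to the distinct shifts with $\sigma=1/(40K)$.
This gives a set $Z_0$ with $|Z_0|\leq M/(40K)$ whose deletion leaves components of size at most $M/L^{18}$.
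Let $B$ consist of $0$, the shifts and their negatives.
Since $\log440>6$, we have $|B|\leq L$.
Take $Y$, $W$ and $u^0$ from Lemmas~\ref{lem.random} and~\ref{lem.independent}, and put $Z:=W\setminus Y$.
Remove $W$ from each component, and call the nonempty sets that remain the \emph{clusters} $C_1,\ldots,C_p$.
Then
\[
\ZM=Z\sqcup Y\sqcup C_1\sqcup\cdots\sqcup C_p,
\]
and no shift of the pattern leads from one of the sets $Y,C_1,\ldots,C_p$ to a different one.

\emph{The equations.}
Our unknowns are a function $u\colon\ZM\rightarrow\mathbb{R}^K$ that vanishes on $Z$, a function $g\colon\ZM\rightarrow\mathbb{R}$, and a vector $c\in\mathbb{R}^p$.
We require
\begin{equation}
\label{eq.system}
(g*u)(m)=0\quad(m\in W),
\qquad
u(m)-c_j\,(g*u)(m)=0\quad(m\in C_j,\ 1\leq j\leq p).
\end{equation}
The point $(u^0,0,0)$ is a solution.
The derivative of the left-hand sides there is
\[
(\dot{u},\dot{g},\dot{c})\mapsto\big((\dot{g}*u^0)|_W,\ \dot{u}|_{\ZM\setminus W}\big),
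\]
which is onto by Lemma~\ref{lem.independent}.
By the implicit function theorem, $(u^0,0,0)$ has a neighborhood $\mathcal{X}$ in the solution set that is a connected real-analytic manifold.
Since $u^0\neq0$, we may take $\mathcal{X}$ so small that $u|_Y\neq0$ throughout.

\emph{The minors.}
Fix $T$ with $|T|=M$.
We claim that $\det\Phi_T(u)$ is not identically zero on $\mathcal{X}$.
Make every play in $[K]\times Y$, in any order, and suppose that $n$ rows of $T$ and $n$ columns remain unmatched.
No unmatched row $(k,m)$ and unmatched column $b$ satisfy $m-b\in Y$.
The unmatched rows involve at least $n/K$ values of $m$, so Lemma~\ref{lem.random}(iii) gives $n<KL^{13}\leq L^{14}$.
By Lemma~\ref{lem.greedy}, $\rho(Y)>M-L^{14}$.

The rows of $\Phi_{[K]\times Z}(u^0)$ are independent, so Lemma~\ref{lem.increment} applies to every $Q\supseteq Y$.
Hence we reach rank $M$ by adding fewer than $L^{14}$ points outside $Z$ to $Y$.
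Let $P$ be the union of the clusters that contain these points.
Then $|P|\leq M/L^4$, and $\det\Phi_T(v)$ is a nonzero polynomial on the space of functions $v$ supported on $Y\cup P$.
In particular, there are real $v$ in this space, arbitrarily close to $u^0$, with $\det\Phi_T(v)\neq0$.

Fix a small $\kappa>0$, and set $c_j:=\kappa$ if $C_j\subseteq P$ and $c_j:=0$ otherwise.
For $v$ near $u^0$, the matrix $\Phi_{[K]\times(W\cup P)}(v)$ has independent rows by Lemma~\ref{lem.independent}.
We may thus let $g$ be the solution of least norm to
\[
(g*v)|_W=0,\qquad(g*v)|_P=\kappa^{-1}v|_P.
\]
Then $(v,g,c)$ solves~\eqref{eq.system}.
As $v\rightarrow u^0$, we have $v|_P\rightarrow0$, and so $g\rightarrow0$.
Choosing first $\kappa$ small and then $v$ close to $u^0$ places $(v,g,c)$ in $\mathcal{X}$, which proves the claim.

The function $\|g\|^2$ is also not identically zero on $\mathcal{X}$.
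Indeed, $K|W|<M$ by~\eqref{eq.V}, so $(u^0,g,0)$ solves~\eqref{eq.system} for some arbitrarily small $g\neq0$.
On a connected real-analytic manifold, a finite product of analytic functions, none identically zero, is not identically zero.
So there is a single point $(u,g,c)\in\mathcal{X}$ at which $g\neq0$ and $\det\Phi_T(u)\neq0$ for every $T$ of size $M$.
The masks associated with this $u$ are full spark.

\emph{The signals.}
Let $\delta_0$ be the indicator of $0\in\ZM$, and define $x_\pm$ by $\hat{x}_\pm:=\delta_0\pm ig$.
The function $g$ is not a multiple of $\delta_0$, since $g\neq0$ and $g*u$ vanishes on $Y$ while $u$ does not.
Hence $x_+$ and $x_-$ are linearly independent.
By~\eqref{eq.convolution} and~\eqref{eq.system},
\[
\langle x_\pm,D_kf_m\rangle=
\begin{cases}
0&\text{if }m\in Z,\\
u_k(m)&\text{if }m\in Y,\\
(c_j\pm i)\,(g*u_k)(m)&\text{if }m\in C_j.
\end{cases}
\]
Since $c_j$ is real, the ratio $(c_j-i)/(c_j+i)$ has modulus one, and so the spectra agree under the vertex masks.
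Now consider an edge $(k,m)\sim(k',m+a)$.
Either one of $m$ and $m+a$ lies in $Z$, or both lie in the same one of $Y,C_1,\ldots,C_p$.
In each case, the two coefficients of $x_-$ on this edge are those of $x_+$ times a common unimodular number.
By~\eqref{eq.interference}, the spectra agree under the remaining masks as well.
\end{proof}

It remains to optimize over $K$.

\begin{theorem}
\label{thm.main}
For $q\in\{2,3\}$, the least number of masks in a universal pattern satisfies
\[
N_q(M)=\frac{q\log M}{\log\log M-2\log\log\log M+\mathcal{O}(1)}
\qquad(M\rightarrow\infty).
\]
\end{theorem}

\begin{proof}
Put $\ell:=\log L$ and $d:=\ell-2\log\ell$.
The statement is equivalent to $N_q(M)=qL/d+\mathcal{O}(L/\ell^2)$.
For the upper bound, apply Theorem~\ref{thm.upper} with $K=\lfloor L/\ell^2\rfloor$, and note that $\log(K/4000)=d+\mathcal{O}(1)$.

For the lower bound, take a universal pattern.
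If $K>L$, there is nothing to prove.
Otherwise Theorem~\ref{thm.lower} gives
\[
K+qR\geq K+\frac{qL}{\log(440K)}-9\ell.
\]
Write $K=yL/\ell^2$ and $z:=\log(440y)$, so that $\log(440K)=d+z$.
By convexity, $1/(d+z)\geq1/d-z/d^2$.
Since $d^2\geq\ell^2/2$ for large $M$, we obtain
\[
K+qR\geq\frac{qL}{d}+\frac{L}{\ell^2}\Big(y-6\max\{\log(440y),0\}\Big)-9\ell.
\]
The expression in parentheses is bounded below on $y>0$, which completes the proof.
\end{proof}

\section{Discussion}

We have determined, to second order, the number of masks needed to polarize an arbitrary full spark family.
This has two consequences for the construction in~\cite{BCM}:
\begin{itemize}
\item[(i)] Its logarithm is not inherent to polarization.
The same algorithm recovers every signal from $(3+o(1))\log M/\log\log M$ masks, or $(2+o(1))\log M/\log\log M$ with two masks per link.
No decoder can improve these constants while working for all full spark vertex masks.
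\item[(ii)] Its logarithm is inherent to its choice of graph, whatever the spectral gap.
A pattern that uses every shift in a set $A$ with every pair of vertex masks has at least $K+K^2|A|$ masks.
By Theorem~\ref{thm.lower}, this is $\Omega(\log M)$ if the pattern is universal.
\end{itemize}

Our constants are large, and we claim no saving at practical values of $M$.
The ambiguous masks in Theorem~\ref{thm.lower} depend on the pattern, and the theorem does not say that all full spark masks are ambiguous; by~\cite{BH}, special masks can succeed with boundedly many links.
We have not analyzed noise.
It would be interesting to know how well conditioned the ambiguous masks can be, and whether the $\mathcal{O}(1)$ term in Theorem~\ref{thm.main} converges.

\begin{thebibliography}{99}

\bibitem{ACKM}
N.~Agarwal, K.~Chandrasekaran, A.~Kolla, V.~Madan,
On the expansion of group-based lifts,
arXiv:1311.3268.

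\bibitem{ABFM}
B.~Alexeev, A.~S.~Bandeira, M.~Fickus, D.~G.~Mixon,
Phase retrieval with polarization,
SIAM J. Imaging Sci. 7 (2014) 35--66.

\bibitem{Alon}
N.~Alon,
Explicit expanders of every degree and size,
Combinatorica 41 (2021) 447--463.

\bibitem{AR}
N.~Alon, Y.~Roichman,
Random Cayley graphs and expanders,
Random Structures Algorithms 5 (1994) 271--284.

\bibitem{BCM}
A.~S.~Bandeira, Y.~Chen, D.~G.~Mixon,
Phase retrieval from power spectra of masked signals,
arXiv:1303.4458.

\bibitem{BH}
B.~G.~Bodmann, N.~Hammen,
Algorithms and error bounds for noisy phase retrieval with low-redundancy frames,
arXiv:1412.6678.

\bibitem{CKR}
G.~Calinescu, H.~Karloff, Y.~Rabani,
Approximation algorithms for the $0$-extension problem,
SIAM J. Comput. 34 (2005) 358--372.

\bibitem{CESV}
E.~J.~Cand\`{e}s, Y.~C.~Eldar, T.~Strohmer, V.~Voroninski,
Phase retrieval via matrix completion,
SIAM J. Imaging Sci. 6 (2013) 199--225.

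\bibitem{CLS}
E.~J.~Cand\`{e}s, X.~Li, M.~Soltanolkotabi,
Phase retrieval from coded diffraction patterns,
Appl. Comput. Harmon. Anal. 39 (2015) 277--299.

\bibitem{GKK}
D.~Gross, F.~Krahmer, R.~Kueng,
Improved recovery guarantees for phase retrieval from coded diffraction patterns,
Appl. Comput. Harmon. Anal. 42 (2017) 37--64.

\bibitem{HO}
J.~Hermon, S.~Olesker-Taylor,
Geometry of random Cayley graphs of Abelian groups,
arXiv:2102.02801.

\bibitem{HL}
G.~Huang, S.~Li,
PhaseLift for coded diffraction patterns: Optimal sampling rate,
arXiv:2608.02450.

\bibitem{LPW}
J.~Lawrence, G.~E.~Pfander, D.~Walnut,
Linear independence of Gabor systems in finite dimensional vector spaces,
J. Fourier Anal. Appl. 11 (2005) 715--726.

\bibitem{McD}
C.~McDiarmid,
On the method of bounded differences,
in: Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.

\bibitem{NR}
M.~B.~Nathanson, I.~Z.~Ruzsa,
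Polynomial growth of sumsets in abelian semigroups,
J. Th\'{e}or. Nombres Bordeaux 14 (2002) 553--560.

\end{thebibliography}

\end{document}
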